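# Leading Impulse Response Recovery with Colored Inputs: An Exact Characterization and Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies where the zeros of an Elastic Net estimate of an impulse response are located when the input is correlated in time. For such inputs the irrepresentable condition often fails, and spurious coefficients appear. We prove that they remain within a bounded number of lags of the significant part of the true response. The bound does not depend on the system, on the model length, or on the number $N$ of data. Among stationary inputs with a spectral density, the estimated tail vanishes in this sense *if and only if* the autocovariance is absolutely summable and the spectrum has no zero. We then show that, for filtered i.i.d. inputs and Gaussian disturbances, one record of length $N$ suffices for responses with up to $N^{1-\kappa}$ significant coefficients, for any $\kappa>0$. No condition is placed on the signs or on the smallest magnitude of these coefficients. Consequently, the leading response of a stable, possibly lightly damped, system is recovered with a tuning that ignores its decay rate.

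## 1. Introduction

Order selection for linear time-invariant (LTI) systems is traditionally carried out by fitting many models and comparing them. Calafiore, Novara and Taragna (2016) proposed to fit a single long finite impulse response (FIR) model by a weighted Elastic Net criterion instead. They observed that sparsity lowers the model order only if the zeros fill the tail of the response, and called this property *leading response recovery* (LRR). Their analysis assumes an i.i.d. input and keeps the model length fixed as $N$ grows. Their robot arm experiment, by contrast, has a multisine input, a lightly damped plant, and a model as long as the data record. Two obstacles separate the theory from situations of this kind.

The first is correlation. The proof of LRR rests on the exact recovery coefficient of Tropp (2006), a form of the irrepresentable condition of Zhao and Yu (2006). This condition already fails for a second-order low-pass input, see Section 6.1. Without it, one can bound the estimation error and the *number* of selected variables (Zhang and Huang, 2008; Meinshausen and Yu, 2009). One can also describe the selected set through an auxiliary noiseless problem (Javanmard and Montanari, 2013). These results do not prevent a spurious coefficient from appearing at the last lag. Duval and Peyré (2017) do locate spurious spikes next to true ones, for deconvolution on fine grids, under a nondegeneracy condition on the signal.

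The second obstacle is sample size. Support guarantees from one trajectory typically need incoherence and a number of data quadratic in the sparsity, see, e.g., Fattahi et al. (2019). Nearly linear sample sizes are known for the $\ell_2$ error with Toeplitz regressors (Krahmer et al., 2014; Djehiche et al., 2021), but such bounds do not locate zeros. Entrywise results at nearly linear sample size are available for independent Gaussian rows (Wainwright, 2009; Javanmard and Montanari, 2018). They use the independent randomness carried by each column. A column of a Toeplitz matrix shares all but one of its entries with its neighbor.

In this paper both obstacles are addressed. We prove that the criterion is *local*: every coefficient it selects is close to a significant true coefficient. We determine exactly the inputs for which this yields LRR, and we reach nearly linear sample size by splitting the noise into independent parts of decreasing scale. To our knowledge these results are new, and the last one is new even for white inputs.

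Several ingredients have precedents. Decay of inverse matrices and of sensitivities is studied by Demko et al. (1984), Sjöstrand (1995) and Shin et al. (2022). Compact support for variational inequalities goes back to Brezis (1974). We use the restricted-problem certificate of Wainwright (2009). The class of inputs that we find is the one in Baxter's (1961) theorem on orthogonal polynomials. Expansions of iterative algorithms over labeled trees appear in Bayati et al. (2015), for matrices with independent entries.

Section 2 fixes the notation and states two general lemmas. Section 3 describes the identification problem, and Section 4 presents the main results. Section 5 explains their use, and Section 6 gives examples. The Appendix collects the proofs.

## 2. Notation and preliminaries

### 2.1 Notation

We write $[q]\doteq\{1,\dots,q\}$, and $\operatorname{supp}(x)$ for the set of indices of the nonzero entries of $x$. Vectors are extended by zero to $\mathbb Z$ when needed. The vector $x_S$ equals $x$ on $S$ and zero elsewhere, and $X_{SS}$ is a principal submatrix of $X$. The distance from an integer to the empty set is infinite. The spectral norm is $\|X\|$, and $\|Y\|_{L^n}\doteq(\mathbb E|Y|^n)^{1/n}$ for a random variable $Y$.

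### 2.2 Locality for matrices with summable decay

**Lemma 1.** *Let $g:\mathbb Z\to[0,\infty)$ be even and summable, and let $\alpha>0$. There exist a constant $K$ and, for each $\zeta\in(0,1/2)$, an integer $D(\zeta)$, with the following property. Let $\mathcal I\subset\mathbb Z$ be finite, let $G\succeq\alpha I$ be a symmetric matrix indexed by $\mathcal I$ with $|G_{ij}|\le g(i-j)$, and let $f\in\mathbb R^{\mathcal I}$. Then:*

*(a) $\|f\|_\infty\le K\|Gf\|_\infty$.*

*(b) If $S\subseteq\mathcal I$ and $f_i[Gf]_i\le0$ for all $i\in\mathcal I\setminus S$, then*
$$\sum_i g(j-i)|f_i|\le\zeta\|Gf\|_\infty\quad\text{for all } j\in\mathbb Z \text{ with } \operatorname{dist}(j,S)>D(\zeta).$$

*If $g$ decays exponentially, one can take $D(\zeta)=O(\log^2(1/\zeta))$.*

Part (a) is a known Wiener-type estimate (Sjöstrand, 1995). Both parts are proved in Appendix A.1.

### 2.3 Bounded functions of Gaussian vectors

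**Lemma 2.** *Let $\Sigma_0\succeq\alpha I$ with $\alpha>0$, let $\phi$ be a Borel function with $|\phi|\le1$, and let $Q\ge1$ be an integer. There is a polynomial $\mathcal P$ of degree less than $Q$ such that, whenever $Z\sim\mathcal N(M,\Sigma_0+\Delta)$,*
$$|\mathbb E\phi(Z)-\mathcal P(M,\Delta)|\le C\,\Theta^Q,\qquad\Theta\doteq\sum_j|M_j|+\sum_{j,j'}|\Delta_{jj'}|.$$
*Each coefficient of $\mathcal P$ is the integral of $\phi$ against a function that does not depend on $\phi$ and has $L^1$ norm at most $C$. The constant $C$ depends only on $Q$ and $\alpha$.*

The proof is in Appendix A.2. No smoothness of $\phi$ is required, which matters because $\ell_1$-penalized estimates are not smooth functions of the data.

## 3. Problem setup

### 3.1 Measurement model

An LTI system with impulse response $h\in\ell_1$ is driven by a known input $u$ and observed through
$$y(k)=\sum_{i\ge1}h(i)\,u(k-i+1)+\delta(k),\qquad k\in[N].\tag{1}$$
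The disturbance $\delta$ collects all unmeasured effects. In the model of Calafiore et al. (2016) it equals $\delta_y+h*\delta_u$, where $\delta_y$ is output noise and $\delta_u$ is an input perturbation.

For $i\in\mathbb Z$ let $u_i\doteq(u(k-i+1))_{k\in[N]}$, and let $U\doteq[u_1\cdots u_q]$. The input has autocovariance $r$, normalized by $r(0)=1$, and spectral density $\Phi$, whose Fourier coefficients are the $r(k)$. For a deterministic input, $r$ is a nominal autocovariance. For $i,j\in\mathbb Z$ we set
$$R_{ij}\doteq r(i-j),\quad \hat R_{ij}\doteq\frac{u_i^\top u_j}{N},\quad E\doteq\hat R-R,\quad \xi_i\doteq\frac{u_i^\top\delta}{N}.$$

### 3.2 The identification criterion

The estimate $x^*\in\mathbb R^q$ minimizes
$$J_1(x)\doteq\frac1{2N}\|y-Ux\|_2^2+\frac\vartheta2\|x\|_2^2+\lambda\sum_{i=1}^q w_i|x_i|,\tag{2}$$
where $\lambda>0$ and $1\le w_1\le w_2\le\cdots$ is a fixed sequence with finite limit $\bar w$. Up to scaling, this is the criterion of Calafiore et al. (2016), with the column norms replaced by their common root mean square value. We assume throughout that
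$$0\le\vartheta\le1,\qquad\vartheta\|h\|_\infty\le\lambda.\tag{3}$$

**Remark 1.** The choice $\vartheta=0$ always satisfies (3). Some restriction on $\vartheta$ is natural for colored inputs. A fixed ridge term pulls the estimate toward $(R+\vartheta I)^{-1}Rh$, which in general has a nonzero tail even if $h$ is FIR.

## 4. Leading response recovery

We first give deterministic conditions under which $x^*$ is supported near the significant coefficients of $h$ (Lemma 3 and Proposition 1). We then characterize the inputs that allow LRR (Theorem 1) and bound the number of data required (Theorem 2). Three corollaries treat stable systems, FIR systems and error bars.

### 4.1 Preliminary results, assumptions and definitions

**Assumption 1** (*short memory and full excitation*). It holds that $\|r\|_1<\infty$ and $\alpha\doteq\min_\omega\Phi(\omega)>0$.

Under Assumption 1, apply Lemma 1 with $g\doteq|r|+\mathbf 1_{\{0\}}$. Fix $\mu>1$ and define
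$$\eta\doteq\frac{1-1/\mu}4,\quad c\doteq\frac\eta{\|r\|_1},\quad D\doteq D\Big(\frac\eta{\bar w+2}\Big),\quad C_0\doteq K(\bar w+2)+1.$$
These constants depend only on $r$, $\mu$ and $\bar w$. The *significant support* of $h$ and its neighborhood are
$$S\doteq\{i:|h(i)|>c\lambda\},\qquad\Lambda\doteq\{i\in[q]:\operatorname{dist}(i,S)\le D\}.$$
We say that *local recovery* holds if (2) has a unique minimizer and
$$\operatorname{supp}(x^*)\subseteq\Lambda,\qquad\|x^*-h\|_\infty\le C_0\lambda.\tag{4}$$

**Lemma 3.** *Let Assumption 1 hold, and let $S\subseteq[q]$. Let $\bar x$ minimize (2) among the vectors supported on $\Lambda$. If $\hat R_{\Lambda\Lambda}+\vartheta I$ is nonsingular and*
$$\max_{i\in[q]}\big|\xi_i-[E(\bar x-h)]_i\big|\le(1-3\eta)\lambda,\tag{5}$$
*then local recovery holds and $x^*=\bar x$.*

**Proposition 1.** *Let Assumption 1 hold, and let $S\subseteq[q]$. Local recovery holds for any data such that*
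$$\max_{i\in[q]}\big|\xi_i+[Eh_{S^c}]_i\big|\le\frac\lambda\mu,\qquad\max_{i\in[q]}\sum_{j\in\Lambda}|E_{ij}|\le\frac\eta{2C_0}.\tag{6}$$

Both statements are proved in Appendix A.3. For random inputs the entries of $E$ are of order $N^{-1/2}$, so (6) calls for $N$ of order at least $|S|^2$. To go below this, we use the following setting, where $A\ge1$ is a fixed number.

**Assumption 2** (*random input and disturbance*).

1. The input is $u=\psi*\varepsilon$, where $\psi$ decays exponentially and $\varepsilon$ is i.i.d. with zero mean and finite moments of all orders. The spectrum $\Phi$ has no zero.
2. The disturbance is stationary, zero-mean, Gaussian and independent of $u$. Its autocovariance satisfies $\|r_\delta\|_1\le\sigma^2$, and its spectrum is at least $\sigma^2/A>0$.

The first item implies Assumption 1. It covers Gaussian and random binary signals shaped by any stable rational filter without zeros on the unit circle. For white output noise, $\sigma$ is the standard deviation. With an additional independent white Gaussian input perturbation, one can take $\sigma^2=\sigma_y^2+\sigma_u^2\|h\|_1^2$, provided this is at most $A\sigma_y^2$.

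We need an estimate for products of entries of $E$. For a window $V\subseteq[N]$, let
$$E^V_{ij}\doteq\frac1N\sum_{t\in V}\big(u(t-i+1)u(t-j+1)-r(i-j)\big).$$
A *diagram* $\Gamma$ of order $k\ge0$ is a connected multigraph on $\{0,\dots,k\}$, with loops allowed. Each edge $(a,b)$ carries its own integer offsets $o,o'$ and window $V$. For labels $\mathbf i=(i_0,\dots,i_k)\in\mathbb Z^{k+1}$, set
$$E_\Gamma(\mathbf i)\doteq\prod_{\text{edges}}E^V_{i_a+o,\;i_b+o'}.$$

**Lemma 4.** *Let Assumption 2 hold. Then $\|E^V_{ij}\|_{L^n}\le C_nN^{-1/2}$ for every $n$. Moreover, let $0<\tau\le1$, let $\pi:\mathbb Z\to[0,1]$ satisfy $\sum_i\pi_i\le N\tau^4$, and put $\pi(\mathbf i)\doteq\pi_{i_1}\cdots\pi_{i_k}$. For every diagram of order $k$ and every $i_0$,*
$$\sum_{i_1,\dots,i_k}\pi(\mathbf i)\,\big|\mathbb E\,E_\Gamma(\mathbf i)\big|\le C\tau^{2k},$$
*where $C$ depends only on the number of edges and on the law of the input.*

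The proof is in Appendix A.4. Finally, we formalize LRR as a property of the input. We use the regime of Theorem 1 of Calafiore et al. (2016), in which $q$ and $\lambda$ are fixed.

**Definition 1.** An input *allows LRR* if there exist $c'>0$ and an integer $D'\ge0$ such that the following holds with $\vartheta=0$. For all $\lambda>0$, all $n\le q$, and all $h\in\mathbb R^q$ with $|h(i)|\le c'\lambda$ for $i>n$,
$$\mathbb P\{\operatorname{supp}(x^*)\subseteq[n+D']\}\to1\quad\text{as }N\to\infty.$$

### 4.2 Main results

**Theorem 1.** *Let the input be stationary with an integrable spectral density. Suppose that $E_{ij}\to0$ and $\xi_i\to0$ in probability for all fixed $i,j$. Then the input allows LRR if and only if Assumption 1 holds.*

The proof is in Appendix A.5. No smallness of the correlations is involved. They may be arbitrarily strong, and this affects only the constants. The answer is also the same for every bounded nondecreasing choice of the weights.

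For the next result, define the *effective length* of $h$ by
$$s(h)\doteq\sum_i\min\{1,|h(i)|/\lambda\}.$$

**Theorem 2.** *Let Assumption 2 hold, and fix $\mu>1$ and $\kappa\in(0,1)$. There is an $N_0$, depending only on $\mu,\kappa,A,\bar w$ and the law of the input, with the following property. Let $N\ge N_0$, $q\le N^A$, $\beta\in[N^{-A},1)$, and*
$$\lambda=\mu\sigma\sqrt{\frac{2\log(4q/\beta)}N}.\tag{7}$$
*Let $h$ be any response with $S\subseteq[q]$ and $s(h)\le N^{1-\kappa}$. Then, with probability at least $1-\beta$, local recovery holds and*
$$\max_{i\in[q]}\big|[E(x^*-h)]_i\big|\le\sigma N^{-1/2-\kappa/20}.\tag{8}$$

The proof is in Appendix A.6. The tuning (7) is the usual one for orthogonal regressors, up to the factor $\mu$, which may be arbitrarily close to one. The exponent $1-\kappa$ cannot be replaced by one larger than $1$. Indeed, for FIR systems of order $n>N$ the data leave a direction of $\mathbb R^n$ unobserved, so no estimator can guarantee the error bound in (4).

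**Corollary 1** (*Leading support recovery*). *Let Assumption 2 hold, and let $q,\beta,\lambda$ be as in Theorem 2, with $\beta\le1/N$. Suppose $|h(i)|\le L\rho^{i-1}$ with $\rho\in[1/A,1)$. Let the leading order $n_l$ be the number of indices $i\ge1$ with $L\rho^{i-1}\ge\sigma/\sqrt N$. Assume that $n_l\le q$ and $n_l+(1-\rho)^{-1}\le N^{1-\kappa}$. If $N$ exceeds a threshold independent of $L$ and $\rho$, then, with probability at least $1-\beta$,*
$$\operatorname{supp}(x^*)\subseteq[n_l],\qquad\|x^*-h\|_2^2\le C_0^2\lambda^2n_l+\frac{\sigma^2}{N(1-\rho)}.$$

This is the inclusion sought by Calafiore et al. (2016). Here the input may be colored, $q$ may exceed $N$, and $\rho$ may approach one as $N$ grows. The tuning involves neither $L$ nor $\rho$.

**Corollary 2** (*FIR recovery*). *In Theorem 2, let $h$ be FIR of order $n\le\min\{q,N^{1-\kappa}\}$. With probability at least $1-\beta$, the order of $x^*$ is at most $n+D$, and it is at least $n$ if $|h(n)|>C_0\lambda$.*

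**Corollary 3** (*Error bars*). *In Theorem 2, let $\operatorname{supp}(h)\subseteq[q]$. Put $R_q\doteq R_{[q][q]}$ and $\tilde x\doteq x^*+R_q^{-1}U^\top(y-Ux^*)/N$. With probability at least $1-\beta$,*
$$\|\tilde x-h-R_q^{-1}\xi_{[q]}\|_\infty\le K\sigma N^{-1/2-\kappa/20}.$$

The corollaries are proved in Appendix A.7. Given the input, $R_q^{-1}\xi_{[q]}$ is exactly Gaussian. Corollary 3 is thus a single-trajectory counterpart of the known-covariance theorem of Javanmard and Montanari (2018).

## 5. Identification procedure

The results suggest the following use of the criterion.

- Choose an input with short memory and no spectral zero, and record it for $k=2-q,\dots,N$.
- Take $q$ generously large, since it enters (7) only through a logarithm.
- Set $\lambda$ by (7), with unit weights and $\vartheta=0$, or any $\vartheta$ known to satisfy (3).
- Minimize (2), and let $\hat n$ be the last nonzero lag.

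On the event (4), the value $\hat n$ has a two-sided meaning. No true coefficient beyond $\hat n$ exceeds $C_0\lambda$ in magnitude, and some true coefficient within $D$ lags of $\hat n$ exceeds $c\lambda$.

## 6. Examples

### 6.1 A low-pass input

Let $u(k)=u(k-1)-\frac14u(k-2)+\varepsilon(k)$, which has a double pole at $1/2$. For $n\ge2$, the population regression of $u_{n+1}$ on $u_1,\dots,u_n$ is $u_n-\frac14u_{n-1}$. Without a ridge term, the recovery coefficient of Calafiore et al. (2016) can therefore have a positive limit only if $w_{n+1}>w_n+w_{n-1}/4$. Requiring this for all $n$ forces geometrically growing weights.

With bounded weights, inequality (11) below shows that $D'=0$ is impossible in Definition 1. Some overshoot is thus unavoidable, and Theorems 1 and 2 show that it is bounded.

### 6.2 A multisine input

Let $\Phi$ satisfy Assumption 1. Let $u$ have period $N$, with discrete Fourier coefficients of squared modulus $N\Phi(2\pi k/N)$. Then $\hat R_{ij}=\sum_l r(i-j+lN)$, so for $q\le N$,
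$$\max_{i\in[q]}\sum_{j\in[q]}|E_{ij}|\le\sum_{|k|>N-q}|r(k)|.$$
The second condition in (6) holds as soon as $N-q$ exceeds a constant, however long the response is.

### 6.3 Inputs that do not allow recovery

Differenced white noise has a spectral zero. So does white noise passed through a digital Butterworth low-pass filter designed by the bilinear transform. Long-memory fractional Gaussian noise has a nonsummable autocovariance. All three inputs are persistently exciting of every order, yet by Theorem 1 none of them allows LRR.

## 7. Conclusions

The Elastic Net confines its support to the leading response, up to a bounded overshoot, exactly when the input has short memory and excites every frequency. No incoherence is required. For filtered i.i.d. inputs, a record almost linear in the length of the response is enough.

Theorem 2 requires Gaussian disturbances and loses a factor $N^\kappa$, where one might hope for a logarithm. The constants $N_0$ and $D$ have not been optimized. It also remains to determine how slowly unbounded weights may grow if they are to restore recovery for the inputs of Section 6.3.

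## A. Appendix

### A.1 Proof of Lemma 1

By dominated convergence, there is an integer $\ell\ge1$ such that $g_\ell(k)\doteq g(k)\min\{1,k^2/\ell^2\}$ has sum at most $\alpha/8$. Let
$$m(j)^2\doteq\sum_{|i-j|\le\ell}f_i^2,\qquad m_*\doteq\max_jm(j).$$
Fix $j$. Let $\varphi_i$ equal one for $|i-j|\le\ell$, zero for $|i-j|\ge2\ell$, and be linear in between. By symmetry of $G$,
$$\sum_{i,i'}G_{ii'}\varphi_i\varphi_{i'}f_if_{i'}=\sum_i\varphi_i^2f_i[Gf]_i-\frac12\sum_{i,i'}G_{ii'}(\varphi_i-\varphi_{i'})^2f_if_{i'}.$$
The left side is at least $\alpha\,m(j)^2$. In each nonzero term of the last sum, one index is within $\ell$ of $j-\ell$ or of $j+\ell$. The Cauchy–Schwarz inequality gives
$$\alpha\,m(j)^2\le\sum_i\varphi_i^2f_i[Gf]_i+\sum_{\pm}\sum_kg_\ell(k)\,m(j\pm\ell)\,m(j\pm\ell+k).\tag{9}$$

*(a)* At a maximizing $j$, (9) yields $\alpha m_*^2\le2\sqrt{2\ell+1}\,m_*\|Gf\|_\infty+\alpha m_*^2/4$. Hence $\|f\|_\infty\le m_*\le K\|Gf\|_\infty$ with $K=5\sqrt\ell/\alpha$.

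*(b)* Let $m_d\doteq\sup\{m(j):\operatorname{dist}(j,S)\ge d\}$ and $\bar g(n)\doteq\sum_{|k|>n}g(k)$. If $\operatorname{dist}(j,S)\ge d+n+2\ell$, then $\varphi$ vanishes on $S$, so the first sum in (9) is nonpositive. Splitting the second sum at $|k|=n$ gives
$$m_{d+n+2\ell}^2\le\tfrac14m_d^2+2\alpha^{-1}\bar g(n)\,m_*^2.$$
By iteration, $m_{t(n+2\ell)}^2\le(4^{-t}+3\bar g(n)/\alpha)\,m_*^2$. Thus, if $\operatorname{dist}(j,S)\ge t(n+2\ell)+n$,
$$\sum_ig(j-i)|f_i|\le\Big(\|g\|_1\sqrt{4^{-t}+3\bar g(n)/\alpha}+\bar g(n)\Big)K\,\|Gf\|_\infty.$$
The factor multiplying $\|Gf\|_\infty$ is at most $\zeta$ for large $t$ and $n$. If $g$ decays exponentially, $t,n=O(\log(1/\zeta))$ suffice. ∎

### A.2 Proof of Lemma 2

Suppose first that $\Theta\le\alpha/2$. For $t\in[0,1]$, let $p_t$ be the density of $\mathcal N(tM,\Sigma_0+t\Delta)$. Taking Fourier transforms shows that $\partial_t^np_t=\mathcal L^np_t$, where
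$$\mathcal L\doteq-\sum_jM_j\partial_j+\frac12\sum_{j,j'}\Delta_{jj'}\partial_j\partial_{j'}.$$
The density $p_t$ is the convolution of $\mathcal N(0,\alpha I/2)$ with a probability measure. Hence each of its partial derivatives of order at most $2Q$ has $L^1$ norm bounded in terms of $Q$ and $\alpha$ only. Taylor's formula in $t$ gives the claim with
$$\mathcal P\doteq\sum_{n<Q}\frac1{n!}\int\phi\,\mathcal L^np_0.$$
If $\Theta>\alpha/2$, then both $|\mathbb E\phi(Z)|\le1$ and $|\mathcal P|\le C\sum_{n<Q}\Theta^n$ are at most a constant times $\Theta^Q$. ∎

### A.3 Proof of Lemma 3 and Proposition 1

Let $G\doteq R_{\Lambda\Lambda}+\vartheta I$. This matrix satisfies the hypotheses of Lemma 1. Put
$$f\doteq\bar x-h_S,\qquad b\doteq E(\bar x-h)-\xi-Rh_{S^c}.$$
The gradient at $\bar x$ of the quadratic part of (2) has entries $[Rf]_i+\vartheta\bar x_i+b_i$. Optimality on $\Lambda$ means that
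$$[Gf]_i+\vartheta[h_S]_i+b_i=-\lambda w_iz_i,\qquad z_i\in\partial|\bar x_i|,\quad i\in\Lambda.\tag{10}$$

*Lemma 3.* Since $\|Rh_{S^c}\|_\infty\le\eta\lambda$, condition (5) gives $|b_i|\le(1-2\eta)\lambda$ on $[q]$. By (3) and (10), $\|Gf\|_\infty\le(\bar w+2)\lambda$. Lemma 1(a) then gives $\|\bar x-h\|_\infty\le C_0\lambda$.

For $i\in\Lambda\setminus S$ we have $f_i=\bar x_i$, and therefore
$$f_i[Gf]_i=-\lambda w_i|f_i|-f_ib_i\le0.$$
Lemma 1(b) gives $|[Rf]_j|\le\eta\lambda$ for $j\in[q]\setminus\Lambda$. At these indices the gradient is thus at most $(1-\eta)\lambda$ in magnitude. By convexity and (10),
$$J_1(x)\ge J_1(\bar x)+\eta\lambda\sum_{j\notin\Lambda}|x_j|\qquad\text{for all }x\in\mathbb R^q.$$
Every minimizer is therefore supported on $\Lambda$, where $J_1$ is strictly convex. ∎

*Proposition 1.* Write $E(\bar x-h)=Ef-Eh_{S^c}$. From (6) and (10),
$$\|Gf\|_\infty\le(\bar w+2)\lambda+\frac{\eta}{2C_0}\|f\|_\infty.$$
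Lemma 1(a) gives $\|f\|_\infty\le2C_0\lambda$. Hence $|[Ef]_i|\le\eta\lambda$ on $[q]$, and (5) follows from $1/\mu+\eta=1-3\eta$. Similarly, $(G+E_{\Lambda\Lambda})f'=0$ implies $\|f'\|_\infty\le\frac12\|f'\|_\infty$. So this matrix is nonsingular, and Lemma 3 applies. ∎

### A.4 Proof of Lemma 4

We first bound the joint cumulant of $n\ge2$ factors $E^{V_e}_{j_ej'_e}$, with lags $l_e\doteq j_e-j'_e$. We claim that its modulus is at most
$$N^{1-n}\sum_{\varsigma\in\{0,\pm1\}^n\setminus\{0\}}\Psi_n\Big(\sum_e\varsigma_el_e\Big),\tag{$*$}$$
where $\Psi_n\ge0$ is a summable sequence depending only on $n$ and the input.

Each factor is, up to a constant, $1/N$ times a sum over a time $t_e$ of a product of two input samples. By the formula of Leonov and Shiryaev (1959), the cumulant of $n$ such products is a sum over the indecomposable partitions of the $2n$ samples. Each term is the product of the joint cumulants of the cells. Singleton cells contribute zero. The joint cumulant of samples $u(s_1),\dots,u(s_a)$ is a constant times $\sum_z\prod_b\psi(s_b-z)$.

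Fix such a partition. Form a graph whose nodes are the cells and whose edges are the $n$ factors. Indecomposability means that this graph is connected. All degrees are at least two, so it contains a cycle, possibly a loop or a double edge.

Take absolute values, and attach a variable $z_v$ to each cell $v$. Let one time $t_e$ range over $[N]$ and the others over $\mathbb Z$. The summand is invariant under a common shift of all variables. The sum therefore equals $N$ times the sum in which all times are free and $z_{v_0}=0$, for a node $v_0$ on the cycle.

Summing over $t_e$ produces the factor $\bar r(l_e+z_v-z_{v'})$ for the edge $e=(v,v')$, where $\bar r(k)\doteq\sum_t|\psi(t)\psi(t+k)|$ is even and summable. Keep a connected spanning subgraph whose only cycle is the chosen one, and bound the other factors by $\|\bar r\|_\infty$. Summing out the nodes off the cycle gives powers of $\|\bar r\|_1$. The cycle gives a convolution power of $\bar r$, evaluated at a signed sum of its lags. This proves $(*)$.

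Now expand the expectation of a product of factors as a sum, over partitions of the factors into blocks, of products of cumulants. The factors are centered, so each block has size $n\ge2$. Since $N^{1-n}\le N^{-n/2}$, the bound on $\|E^V_{ij}\|_{L^n}$ follows.

For a diagram, fix a spanning tree, which has $k$ edges, and fix a partition of all the edges. Call a block *pure* if it contains only tree edges. Let $a\le k/2$ be the number of pure blocks. By $(*)$, a block that is not pure and has $n'$ tree edges contributes at most $CN^{-n'}$. The partition therefore contributes a bounded number of terms, each at most
$$CN^{a-k}\sum_{i_1,\dots,i_k}\pi(\mathbf i)\prod_{\text{pure blocks }B}\Psi_{|B|}\big(F_B(\mathbf i)\big),$$
where $F_B$ is a nontrivial signed sum of the lags in $B$.

The lags of the tree edges are affine functions of $(i_1,\dots,i_k)$ with linearly independent linear parts. The blocks are disjoint, so the same is true of the $F_B$. Hence one can choose $a$ labels that are determined by the other $k-a$ labels and the values of the $F_B$. Bound $\pi$ by one at these $a$ labels. The sum is then at most $C(N\tau^4)^{k-a}$, and the term is at most $C\tau^{4(k-a)}\le C\tau^{2k}$. ∎

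### A.5 Proof of Theorem 1

Under Assumption 1, the left sides in (6) tend to zero in probability for fixed $q$ and $h\in\mathbb R^q$. Proposition 1 with $\mu=2$ then gives LRR, with $c'=c$ and $D'=D$.

Conversely, suppose that the input allows LRR, and take $\lambda=1$.

#### A.5.1 An inequality for linear predictors

Since $\Phi$ is a nonzero density, every $R_q\doteq R_{[q][q]}$ is positive definite. Hence $x^*$ converges in probability to the minimizer $x^\infty$ of
$$\tfrac12(x-h)^\top R_q(x-h)+\sum_iw_i|x_i|.$$
This minimizer inherits the support property of Definition 1.

Fix $m>D'$ and $k\ge1$, and put $q=m+k$ and $n=m-D'$. Let $a\in\mathbb R^m$ solve $R_ma=(R_{iq})_{i\le m}$, and let $p\doteq(-a,0,\dots,0,1)\in\mathbb R^q$. Then $[R_qp]_i=0$ for $i\le m$, and $v_{k,m}\doteq p^\top R_qp$ is the variance of the $k$-step prediction error. Set
$$b_{k,m}\doteq\sum_{n<i\le m}|a_i|,\qquad t\doteq\frac{c'}{1+b_{k,m}},\qquad h\doteq H\varsigma+tp.$$
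Here $H>0$, the vector $\varsigma$ vanishes beyond $n$, and $\varsigma_i=\pm1$ with $\varsigma_ia_i=|a_i|$ for $i\le n$. We have $|h(i)|\le c'$ for $i>n$, so $x^\infty$ is supported on $[m]$.

The vector $\theta\doteq R_q(h-x^\infty)$ satisfies $\theta_i\in w_i\,\partial|x_i^\infty|$. Thus $h-x^\infty$ is bounded uniformly in $H$. For large $H$, it follows that $\theta_i=w_i\varsigma_i$ for $i\le n$. Moreover $p^\top\theta=t\,v_{k,m}$, because $H\varsigma-x^\infty$ is supported on $[m]$. Therefore
$$\bar w\ge\theta_q=t\,v_{k,m}+\sum_{i\le m}a_i\theta_i\ge t\,v_{k,m}+\sum_{i\le n}w_i|a_i|-\bar w\,b_{k,m}.$$
With $a^{k,m}_l\doteq a_{m-l}$, this reads
$$\sum_{l=D'}^{m-1}w_{m-l}\,|a^{k,m}_l|\le\bar w(1+b_{k,m})-\frac{c'\,v_{k,m}}{1+b_{k,m}},\qquad b_{k,m}=\sum_{l<D'}|a_l^{k,m}|.\tag{11}$$

Let $P_{k,m}(z)\doteq1-z^k\sum_{l<m}a_l^{k,m}z^l$. In the space $L^2(\Phi)$ on the unit circle, $P_{k,m}$ is the residual of $1$ after projection on $z^k,\dots,z^{k+m-1}$. Its squared norm is $v_{k,m}$. We write $\|P\|_1$ for the $\ell_1$ norm of the coefficients of $P$.

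#### A.5.2 The spectrum is bounded below

By the classical minimum-phase property of prediction error filters, $P_{1,m}$ has no zero in the open unit disk. By (11), its first $D'+1$ coefficients carry at least the fraction $1/(1+\bar w)$ of $\|P_{1,m}\|_1$.

Suppose that these norms were unbounded. A subsequence of $P_{1,m}/\|P_{1,m}\|_1$ would then converge locally uniformly to a function that vanishes at the origin but not identically. This contradicts Hurwitz's theorem. So the norms are bounded, and a subsequence of $P_{1,m}$ converges coefficientwise to a series $P$ with $\|P\|_1<\infty$ and $P(0)=1$.

Let $v\doteq\lim_mv_{1,m}$, which exists by monotonicity. Since $r(j)\to0$ as $|j|\to\infty$, the normal equations pass to the limit. With integrals taken against normalized arc length,
$$\int P\,\Phi=v,\qquad\int P\,\bar z^j\,\Phi=0\quad(j\ge1).$$
Expanding $\bar P$ shows that the real function $|P|^2\Phi$ has the same Fourier coefficients as the constant $v$. Hence
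$$|P|^2\Phi=v\quad\text{a.e.}\tag{12}$$
A nonzero bounded analytic function is nonzero almost everywhere on the circle, so $v>0$. Thus $\Phi\ge v/\|P\|_1^2$ almost everywhere.

#### A.5.3 The autocovariance is summable

Let $\mathcal H_k$ be the closed span of $z^k,z^{k+1},\dots$ in $L^2(\Phi)$. Let $P_k$ be the residual of $1$ after projection on $\mathcal H_k$. Then $P_{k,m}\to P_k$ in $L^2(\Phi)$. Since $\Phi$ is bounded below, convergence in $L^2(\Phi)$ implies convergence of Fourier coefficients. In particular $P_1=P$.

For the same reason, all Fourier coefficients of index below $k$ vanish on $\mathcal H_k$. So $\bigcap_k\mathcal H_k=\{0\}$, and $P_k\to1$ in $L^2(\Phi)$. Consequently $b_k\doteq\lim_mb_{k,m}$ tends to $0$, and $v_k\doteq\lim_mv_{k,m}$ tends to $1$.

Fatou's lemma applied to (11) gives
$$\|P_k-1\|_1\le1+2b_k-\frac{c'\,v_k}{\bar w(1+b_k)}.$$
For large $k$ the right side is less than one, so $P_k$ has no zero on the circle.

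Finally, $\mathcal H_j\ominus\mathcal H_{j+1}$ is spanned by $z^jP$, and $P_k\in\mathcal H_0\ominus\mathcal H_k$. Thus $P_k$ is a polynomial multiple of $P$, and $P$ has no zero on the circle either. By Wiener's lemma, $1/P$ has summable Fourier coefficients. Assumption 1 now follows from (12). ∎

### A.6 Proof of Theorem 2

We verify (5). The difficulty is that $\bar x$ depends on $E$ in a nonsmooth way. We approximate $\bar x$ by a bounded number of fixed-point steps and reveal a fresh part of the noise at each step. The fresh part is much larger than the correction made at that step, so Lemma 2 turns the dependence on $E$ into diagrams.

#### A.6.1 Preliminaries

Set $\tau\doteq N^{-\kappa/5}$ and $T\doteq\lceil5/\kappa\rceil$. We write $a\lesssim b$ if $a\le C(\log N)^Cb$. The constant may depend on the quantities that determine $N_0$, on the order of a moment, and on the number of edges of a diagram. Throughout, $N$ is large.

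Scaling $y,h,\sigma,\lambda$ by a common factor, we may assume that $\sigma^2/N=\sum_{t=0}^T\tau^{2t}\in[1,2]$. Then $1\le\lambda\lesssim1$.

Let $\pi_i\doteq1$ on $\Lambda$ and $\pi_i\doteq|h(i)|/\lambda\le c$ elsewhere. Since $|S|\le s(h)/c$,
$$|\Lambda|\le\sum_i\pi_i\le\Big(\frac{2D+1}c+1\Big)s(h)\le N\tau^4.$$

*Splitting the noise.* We may realize $\delta$ as $\sum_{t=0}^T\tau^t\delta^t$. Here the $\delta^t$ are independent of each other and of $u$, and each is distributed as $\sqrt N\delta/\sigma$. Then $\xi=\sum_t\tau^t\xi^t$, with $\xi^t_i\doteq u_i^\top\delta^t/N$. Given $u$, each $\xi^t$ is centered Gaussian with covariance
$$\Sigma_{ij}=\frac1{N\sigma^2}\sum_{k,k'\in[N]}r_\delta(k-k')\,u(k-i+1)\,u(k'-j+1).$$
Assumption 2 gives $\hat R/A\preceq\Sigma\preceq\hat R$ on finite index sets, so $\Sigma_0\doteq\mathbb E\Sigma\succeq(\alpha/A)I$. With $V_l\doteq\{k\in[N]:k-l\in[N]\}$,
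$$\Delta_{ij}\doteq[\Sigma-\Sigma_0]_{ij}=\sum_l\frac{r_\delta(l)}{\sigma^2}\,E^{V_l}_{i,j+l},\qquad\sum_l\frac{|r_\delta(l)|}{\sigma^2}\le1.\tag{13}$$

*The population map.* Let $G\doteq R_{\Lambda\Lambda}+\vartheta I$. For $v\in\mathbb R^\Lambda$, define
$$X(v)\doteq\arg\min_{x\in\mathbb R^\Lambda}\ \tfrac12x^\top Gx-x^\top\big([Rh]_\Lambda+v\big)+\lambda\sum_iw_i|x_i|.$$
This map is nonrandom, and strong convexity makes it $\alpha^{-1}$-Lipschitz in $\ell_2$. By (10),
$$\bar x=X(v^*),\qquad v^*\doteq[\xi-E(\bar x-h)]_\Lambda.\tag{14}$$
As in Appendix A.3, $\|G(X(0)-h_S)\|_\infty\le(\bar w+2)\lambda$. Lemma 1(a) gives $|X_i(0)-h(i)|\le C_0\lambda\pi_i$ for all $i$.

*Its local version.* Let $\ell\doteq D(1/N)=O(\log^2N)$ and $B(i)\doteq\{j\in\Lambda:|j-i|\le\ell\}$. For $i\in\Lambda$, put $\tilde X_i(v)\doteq X_i(v_{B(i)})$.

Consider $f\doteq X(v)-X(v_{B(i)})$. The optimality conditions give $\|Gf\|_\infty\le\|v\|_\infty+2\bar w\lambda$. By monotonicity of the subdifferential, they also give $f_j[Gf]_j\le0$ for $j\in B(i)$. Lemma 1(b), applied with the set $\Lambda\setminus B(i)$, yields
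$$\|\tilde X(v)-X(v)\|_\infty\le(\|v\|_\infty+2\bar w\lambda)/N.\tag{15}$$

*The iteration.* Let $\operatorname{clip}$ truncate each coordinate to $[-\log N,\log N]$. Start from
$$v^{-1}\doteq0,\qquad x^{-1}\doteq X(0)=\tilde X(0),\qquad d^{-1}\doteq\tau(x^{-1}-h).$$
For $t=0,\dots,T$, define
$$M^t\doteq-\tau^{-1}[Ed^{t-1}]_\Lambda,\qquad Z^t\doteq\xi^t_\Lambda+M^t,$$
$$v^t\doteq v^{t-1}+\tau^t\operatorname{clip}(Z^t),\qquad x^t\doteq\tilde X(v^t),\qquad d^t\doteq\tau^{-t}(x^t-x^{t-1}).$$
For $t\ge0$, the vector $d^t$ is supported on $\Lambda$, and the Lipschitz property gives $|d^t_i|\le\alpha^{-1}\sqrt{2\ell+1}\,\log N$. Hence, for all $t\ge-1$,
$$d_i^t=\pi_i\chi_i^t,\qquad|\chi_i^t|\lesssim1,\tag{16}$$
where $\chi^t_i$ is a nonrandom function of $\{Z^{t'}_j:0\le t'\le t,\ j\in B(i)\}$.

#### A.6.2 Diagrams with local coefficients

Let $B(\mathbf i)\doteq\bigcup_{a=0}^kB(i_a)$. Call a family $\phi_{\mathbf i}$ *$t$-local* if each $\phi_{\mathbf i}$ is a nonrandom Borel function, bounded by one, of $\{Z_j^{t'}:0\le t'\le t,\ j\in B(\mathbf i)\}$.

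**Claim.** *For $-1\le t\le T$, every diagram $\Gamma$ of order $k$, every $i_0$, and every $t$-local family,*
$$\sum_{i_1,\dots,i_k}\pi(\mathbf i)\,\big|\mathbb E[E_\Gamma(\mathbf i)\,\phi_{\mathbf i}]\big|\lesssim\tau^{2k}.\tag{17}$$

We first note a consequence. Apply (17) to a star with center $i_0=i$ and an even number $n$ of leaves. By (16),
$$\big\|[Ed^t]_i\big\|_{L^n}\lesssim\tau^2.\tag{18}$$

We prove the Claim by induction on $t$, for all diagrams simultaneously. For $t=-1$ the $\phi_{\mathbf i}$ are constants, and (17) follows from Lemma 4.

Assume the Claim for $t-1$, and condition on $u,\delta^0,\dots,\delta^{t-1}$. This fixes $E_\Gamma$, $M^t$, $\Delta$ and $Z^0,\dots,Z^{t-1}$. The restriction of $Z^t$ to $B(\mathbf i)$ is then Gaussian, with mean and covariance the restrictions of $M^t$ and $\Sigma_0+\Delta$. Apply Lemma 2 with $Q\doteq2k+1+\lceil5k/\kappa\rceil$. The conditional expectation of $\phi_{\mathbf i}$ becomes a polynomial in the variables $M_j^t$ and $\Delta_{jj'}$, with $j,j'\in B(\mathbf i)$, plus a remainder of modulus at most $C\Theta_{\mathbf i}^Q$. After division by $C$, the coefficients of this polynomial are $(t-1)$-local.

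*The remainder.* We have $|B(\mathbf i)|\lesssim1$. By (18) at level $t-1$, $\|M_j^t\|_{L^{2Q}}\lesssim\tau$. By (13) and Lemma 4, $\|\Delta_{jj'}\|_{L^{2Q}}\le CN^{-1/2}\le C\tau$. Thus $\|\Theta_{\mathbf i}\|_{L^{2Q}}\lesssim\tau$. Also $\|E_\Gamma(\mathbf i)\|_{L^2}\le C$, by Lemma 4 and Hölder's inequality. The remainders therefore contribute $\lesssim N^k\tau^Q\le\tau^{2k}$ to (17).

*The polynomial.* Write each $j\in B(\mathbf i)$ as $i_a+o$ with $|o|\le\ell$, choosing the smallest possible $a$. A monomial is then described by a list of pairs $(a,o)$. The set of possible lists does not depend on $\mathbf i$ and has cardinality $\lesssim1$. We assign coefficient zero to a list that does not occur for a given $\mathbf i$, and treat one list at a time.

By (13), each factor $\Delta$ adds an edge between existing vertices, summed against weights of total modulus at most one. By (16), each factor
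$$M^t_{i_a+o}=-\tau^{-1}\sum_b\pi_b\,E_{i_a+o,\,b}\,\chi^{t-1}_b$$
adds a new vertex with label $b$, joined to $a$, and multiplies the coefficient by $\chi_b^{t-1}$.

A monomial with $n$ factors $M^t$ thus produces connected diagrams of order $k+n$, with fewer than $Q$ new edges. Their coefficients are $(t-1)$-local up to a factor $\lesssim1$. By the induction hypothesis, which is uniform in offsets and windows, the contribution is
$$\lesssim\tau^{-n}\tau^{2(k+n)}\le\tau^{2k}.$$
This proves the Claim.

#### A.6.3 The sparsity pattern

Lemma 4 applied to a cycle gives $\mathbb E\operatorname{tr}(E_{\Lambda\Lambda}^n)\le CN\tau^{2(n-1)}$ for even $n$. Combine this bound, (18) and the first statement of Lemma 4 with Markov's inequality for a large fixed $n$. Use the conditional Gaussian tail bound for $\xi^t$. A union bound then shows that, with probability at least $1-N^{-A}/2$,
$$\|E_{\Lambda\Lambda}\|\le\tau,\quad|E_{ij}|\le\frac1{\tau\sqrt N},\quad|[Ed^t]_i|\le\tau^{3/2},\quad|\xi_i^t|\le\tfrac12\log N\tag{19}$$
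for all $i,j\in[q]$ and all $t$ for which these quantities are defined.

On this event $|M_j^t|\le\tau^{1/2}$, so no clipping occurs. Hence, for $t\ge0$,
$$v^t=\Big[\sum_{t'\le t}\tau^{t'}\xi^{t'}-E(x^{t-1}-h)\Big]_\Lambda.$$
Let $e_t\doteq\|\bar x-x^t\|_2$. From (14), (15) and (19),
$$e_{-1}\le\alpha^{-1}\|v^*\|_2\le\alpha^{-1}\tau\,e_{-1}+C\sqrt N\log N,$$
$$e_t\le\alpha^{-1}\tau\,e_{t-1}+C\big(\tau^{t+1}\sqrt N+N^{-1/2}\big)\log N\qquad(t\ge0).$$
Since $\tau^T\le1/N$, we obtain $e_T\lesssim N^{-1/2}$, and so $e_T\le1$.

We have $x^T-h=\sum_{t=-1}^T\tau^td^t$. Also, (19) and $|\Lambda|\le N\tau^4$ give $\sum_{j\in\Lambda}E_{ij}^2\le\tau^2$. Therefore, for $i\in[q]$,
$$|[E(\bar x-h)]_i|\le\sum_{t=-1}^T\tau^{t+3/2}+\tau\,e_T\le3\tau^{1/2}.\tag{20}$$

On (19) we also have $\hat R_{ii}\le1+\tau$ for $i\in[q]$. Given any input with this property, $\xi_i$ is centered Gaussian with variance at most $(1+\tau)\sigma^2/N$. By (7),
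$$\max_{i\in[q]}|\xi_i|\le\sqrt{1+\tau}\;\lambda/\mu$$
outside a further event of probability at most $\beta/2$.

Since $\lambda\ge1$, this bound and (20) imply (5) for large $N$. The matrix $G+E_{\Lambda\Lambda}$ is nonsingular because $\tau<\alpha$. Lemma 3 gives local recovery and $x^*=\bar x$. Finally, (8) follows from (20), since $3\tau^{1/2}\le N^{-\kappa/20}$ and $\sigma/\sqrt N\ge1$ in our units. The total failure probability is at most $N^{-A}/2+\beta/2\le\beta$. ∎

### A.7 Proof of Corollaries 1–3

For Corollary 1, $\beta\le1/N$ gives $\lambda\ge\sigma\sqrt{2\log N/N}$. For large $N$, therefore, $c\lambda\ge A^D\sigma/\sqrt N$. If $i\in S$, then
$$L\rho^{i+D-1}\ge A^{-D}c\lambda\ge\sigma/\sqrt N,$$
so $i+D\le n_l$. Hence $S\subseteq\Lambda\subseteq[n_l]$. For $j\ge0$ we have $|h(n_l+1+j)|\le\rho^j\sigma/\sqrt N$. This gives $s(h)\le n_l+(1-\rho)^{-1}$ and $\sum_{i>n_l}h(i)^2\le\sigma^2/(N(1-\rho))$. Theorem 2 and (4) complete the proof.

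For Corollary 2, we have $S\subseteq[n]$ and $s(h)\le n$, and both statements follow from (4).

For Corollary 3, substituting (1) gives
$$\tilde x-h-R_q^{-1}\xi_{[q]}=-R_q^{-1}[E(x^*-h)]_{[q]}.$$
Apply Lemma 1(a) to $R_q$, and then (8). ∎
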